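# A short proof of the convergence of a mixed algorithm for smooth global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DRQN algorithm of Ziadi and Bencherif-Madani minimizes a smooth function on a box by scanning increasingly dense curves and improving each new record by a local search. We give a short proof of their main theorem: run without its stopping test, the algorithm reaches an $\varepsilon$-approximation of the global minimum after finitely many evaluations. As in the original, each local search is understood to terminate at a feasible point no worse than its starting point. The proof rests on one elementary estimate, which shows that the steps shrink uniformly when measured along the curves. It needs only a continuous gradient, covers minimizers on the boundary, and shows that the record tends to the exact minimum.

*Keywords:* Global optimization, $\alpha$-dense curve, covering algorithm, everywhere dense convergence.

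*AMS Subject Classification 2010:* 90C26, 90C30.

## 1 Introduction

We are concerned with the problem

$$f^*=\min_{x\in D}f(x),\qquad D=\prod_{i=1}^n[l_i,u_i],\quad l_i<u_i, \tag{P}$$

where $f$ is continuously differentiable on $D$. Ziadi and Bencherif-Madani [11] study (P) under the further condition

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|,\qquad x,y\in D, \tag{1}$$

with $M$ unknown. Their algorithm, DRQN, combines the Alienor reduction to one variable [2, 9], a covering step derived from that of Evtushenko [3], and the L-BFGS-B local search [1]. Their main result [11, Theorem 2] states that, without a stopping test, DRQN finds $f^*$ within the accuracy $\varepsilon$ after finitely many evaluations. Convergence results for other algorithms based on dense curves can be found in [7, 10].

The proof in [11], which is the only one known to us, shows that the steps cannot miss the minimum along a sufficiently dense curve. It computes a Lipschitz constant for the derivative of $f$ along the curve and derives quadratic bounds from it. It then examines four positions of the one-dimensional minimizer, two of them with subcases, and returns to $D$ through a second-order estimate.

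Another classical way to prove convergence is to show that the trial points become everywhere dense; see Törn and Žilinskas [8]. It is used for DIRECT [4], for a method with Lipschitz gradients by Kvasov and Sergeyev [5, Theorem 2], and for a method with space-filling curves by Lera and Sergeyev [6, Theorem 3.3]. Those three methods obtain density by repeatedly dividing the largest cells of a partition. For DRQN, density is mentioned as expected at the start of the proof in [11], but it is neither proved nor used there.

Our contribution is the observation that density follows directly from the step formula. The speed of the curve cancels out of the estimate for the distance travelled in one step. This distance is $O(M_j^{-1/2})$, where $M_j\to\infty$ is the algorithm's guess for $M$. Condition (1), the quadratic bounds and the analysis of the one-dimensional minimizer then become unnecessary. No result of [11], or of any other paper, is used in the proof.

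Section 2 describes the curves and Section 3 recalls the algorithm. The convergence theorem is proved in Section 4, and Section 5 concludes.

## 2 The search curves and their properties

Throughout, $\|\cdot\|$ is the Euclidean norm, $x^*$ is a global minimizer, and

$$G=\max_D\|\nabla f\|,\qquad \Omega=\max_D f-f^*.$$

Since $D$ is convex, $f$ is Lipschitz on $D$ with constant $G$.

**Definition 1.** A curve $\varphi:[0,T]\to D$ is *$\alpha$-dense* if every point of $D$ is at distance at most $\alpha$ from some point $\varphi(t)$. The least such $\alpha$ is the *covering radius* of $\varphi$.

DRQN takes as input an $\alpha$-dense curve for each value of $\alpha$. We shall need only that the covering radius tends to zero with $\alpha$. For completeness we verify this for the curves used in [11].

**Example 1.** Let $\theta_1=1$ and $\theta_i=\dfrac{\alpha\,\theta_{i-1}}{\pi(|l_i|+|u_i|)}$ for $2\le i\le n$. Define a curve on $[0,\pi/\theta_n]$ by the coordinates

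$$\varphi^{(i)}(t)=\frac{u_i+l_i}{2}-\frac{u_i-l_i}{2}\cos(\theta_it).$$

The following lemma is, up to the constant, a special case of a criterion of A. Ziadi and Cherruault [9].

**Lemma 1.** *If $\theta_i\le q\,\theta_{i-1}$ for $2\le i\le n$, where $0<q\le1/2$, then this curve has covering radius at most $\pi q\|u-l\|$.*

*Proof.* Fix $x\in D$ and put $I_n=[0,\pi/\theta_n]$. For $i=n,\dots,1$, choose $s_i\in I_i$ with $\varphi^{(i)}(s_i)=x_i$ and, if $i>1$, a closed interval $I_{i-1}\subset I_i$ of length $2\pi/\theta_{i-1}$ containing $s_i$. The point $s_i$ exists because $\varphi^{(i)}$ maps $I_i$ onto $[l_i,u_i]$. The interval $I_{i-1}$ exists because $2\pi/\theta_{i-1}\le\pi/\theta_i\le|I_i|$.

Now $\varphi^{(1)}(s_1)=x_1$. For $i\ge2$, both $s_1$ and $s_i$ lie in $I_{i-1}$, so

$$|\varphi^{(i)}(s_1)-x_i|\le\frac{u_i-l_i}{2}\,\theta_i\,\frac{2\pi}{\theta_{i-1}}\le\pi q\,(u_i-l_i).\qquad\square$$

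In Example 1 the ratios $\theta_i/\theta_{i-1}$ are proportional to $\alpha$, so the covering radius is $O(\alpha)$ as $\alpha\to0$. The formula for $\theta_n$ printed in [11] omits the factor $|l_n|+|u_n|$; the conclusion holds with either reading.

## 3 The DRQN algorithm

### 3.1 Algorithm description

Given $\varepsilon,M_1,L_1>0$ and $\xi>1$, stage $j=1,2,\dots$ uses the parameters

$$M_j=\xi^{j-1}M_1,\qquad L_j=\xi^{j-1}L_1,\qquad \alpha_j=\xi^{1-j}\sqrt{\varepsilon/M_1}.$$

It scans the continuously differentiable curve $\varphi_j:[0,T_j]\to D$ associated with $\alpha_j$, whose covering radius we denote by $\beta_j$. Let $\mathcal L_j>0$ and $\mathcal M_{\varphi_j}\ge0$ be the given Lipschitz constants of $\varphi_j$ and $\varphi_j'$. The algorithm sets $\mathcal M_j=\mathcal L_j^2M_j+L_j\mathcal M_{\varphi_j}$. All we use about these constants is

$$\|\varphi_j'(t)\|\le\mathcal L_j,\qquad \mathcal M_j\ge\mathcal L_j^2M_j. \tag{2}$$

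### 3.2 Pseudo-code

Here is Algorithm 1 of [11] without the stopping test, which is the form considered in its convergence theorem.

> Initialize the record $f_\varepsilon=\min\{f(l),f(u)\}$.
>
> For $j=1,2,\dots$, set $k=1$ and $t_1=\sqrt{\varepsilon/\mathcal M_j}$. While $t_k<T_j$:
>
> 1. Evaluate $f$ at the *trial point* $p=\varphi_j(t_k)$.
> 2. If $f(p)<f_\varepsilon$, run L-BFGS-B from $p$ and replace $f_\varepsilon$ by the value of $f$ at the point returned.
> 3. With $a=\nabla f(p)^T\varphi_j'(t_k)$ and $b=f(p)-f_\varepsilon$, set
> $$t_{k+1}=t_k+\frac{a+\sqrt{a^2+\mathcal M_j(2b+\varepsilon)}}{\mathcal M_j}+\sqrt{\frac{\varepsilon}{\mathcal M_j}}, \tag{3}$$
> and increase $k$ by one.

**Remark 1.** As is implicit in [11], each call of the local search is understood to end after finitely many evaluations, at a point of $D$ whose value is at most $f(p)$. Nothing else about L-BFGS-B is used. It follows that the record never increases, is at least $f^*$, and is at most the value of $f$ at $l$ and at every trial point already processed.

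## 4 Convergence of the DRQN algorithm

The last assertion of the next theorem contains [11, Theorem 2]. Write $R_j$ for the record at the end of stage $j$, and put

$$\delta_j=\frac{2G}{M_j}+\sqrt{\frac{2\Omega}{M_j}}+2\sqrt{\frac{\varepsilon}{M_j}}.$$

**Theorem 1.** *Let $f$ be continuously differentiable on $D$. Run DRQN without the stopping test, with a local search as in Remark 1. Then each stage uses finitely many evaluations, and*

$$0\le R_j-f^*\le G\,(2\beta_j+\delta_j). \tag{4}$$

*If $\beta_j\to0$, as holds for any $\alpha_j$-dense curves and for those of Example 1, then $R_j\to f^*$. In particular, $f_\varepsilon-f^*\le\varepsilon$ after finitely many evaluations.*

*Proof.* **(A) The steps.** In (3) we have $b\ge0$, so the square root in the numerator lies between $|a|$ and $|a|+\sqrt{2\mathcal M_jb}+\sqrt{\mathcal M_j\varepsilon}$. Hence

$$\sqrt{\frac{\varepsilon}{\mathcal M_j}}\le t_{k+1}-t_k\le\frac{2|a|}{\mathcal M_j}+\sqrt{\frac{2b}{\mathcal M_j}}+2\sqrt{\frac{\varepsilon}{\mathcal M_j}}.$$

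The left inequality shows that the stage is finite. Multiply the right one by $\mathcal L_j$, and use (2), $|a|\le\mathcal L_j\|\nabla f(p)\|$ and $b\le f(p)-f^*$. This gives

$$\mathcal L_j(t_{k+1}-t_k)\le\frac{2\|\nabla f(p)\|}{M_j}+\sqrt{\frac{2(f(p)-f^*)}{M_j}}+2\sqrt{\frac{\varepsilon}{M_j}}\le\delta_j. \tag{5}$$

Also $\mathcal L_jt_1\le\sqrt{\varepsilon/M_j}\le\delta_j$ by (2).

**(B) The covering.** The speed of $\varphi_j$ is at most $\mathcal L_j$, and the stage ends only when some $t_k\ge T_j$. By (A), the trial points therefore cut the whole curve into arcs of length at most $\delta_j$. If the stage has a trial point, then each arc has one as an endpoint, so some trial point is within $\beta_j+\delta_j$ of $x^*$. If it has none, the curve is a single such arc, so $\|l-x^*\|\le2\beta_j+\delta_j$.

Remark 1 and the Lipschitz bound $G$ now give (4). Finally, $\delta_j\to0$ because $M_j\to\infty$, and the remaining assertions follow. $\square$

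**Remark 2.** The proof in [11] uses the identities $\nabla f(x^*)=0$ and $\varphi_j(T_j)=u$, which do not follow from its hypotheses. The first can fail at a minimizer on the boundary, as for $f(x)=x_1-x_2$. The second fails in Example 1 unless $1/\theta_n$ is an odd integer. The proof above uses neither.

Theorem 2 of [11] does not specify the stage at which the accuracy is reached, but its proof works with a stage at which $M_j>M$ and $L_j$ exceeds the Lipschitz constant of $f$. When $\nabla f(x^*)=0$, inequality (5) gives a comparable threshold, with $16M$ in place of $M$ and no condition on $L_j$. This complement is not needed for Theorem 1.

**Proposition 1.** *In the setting of Theorem 1, assume (1) and $\nabla f(x^*)=0$. If $M_j\ge16M$ and $\beta_j\le\sqrt{\varepsilon/M_j}$, then $R_j-f^*\le\varepsilon$.*

The condition on $\beta_j$ is automatic for $\alpha_j$-dense curves, since $\alpha_j=\xi^{(1-j)/2}\sqrt{\varepsilon/M_j}$.

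*Proof.* Put $\eta=\sqrt{\varepsilon/M_j}$. For $p\in D$ and $d=\|p-x^*\|$, the hypotheses give

$$\|\nabla f(p)\|\le Md,\qquad f(p)-f^*\le Md^2/2.$$

It suffices to find $p$, equal to $l$ or to a trial point of stage $j$, with $d\le5\eta$, for then $R_j-f^*\le25\varepsilon/32$.

Choose $\tau$ with $\|\varphi_j(\tau)-x^*\|\le\eta$, and recall that $\mathcal L_jt_1\le\eta$. If the stage has no trial point, $p=l$ has $d\le3\eta$. If it has one and $\tau<t_1$, then $p=\varphi_j(t_1)$ has $d\le2\eta$. Otherwise $t_k\le\tau\le t_{k+1}$ for some trial point $p=\varphi_j(t_k)$, and (5) yields

$$d\le\eta+\frac{2M}{M_j}\,d+\sqrt{\frac{M}{M_j}}\,d+2\eta\le3\eta+\frac38\,d.$$

Thus $d\le24\eta/5$. $\square$

## 5 Conclusions

The convergence of DRQN follows from two bounds on its step. The lower bound makes each stage finite, and the upper bound makes the trial points fill the box as the curves become dense. This proves the theorem of [11] for every continuously differentiable objective, wherever its minimizers lie, under the convention of Remark 1 on the local search. As in [11], the stage at which the accuracy is guaranteed depends on constants of $f$ that the algorithm does not know, so the result does not by itself provide a stopping rule.
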